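# A Short Proof of a Corrected Alternative Theorem, and Lagrange Multipliers, for Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

The alternative theorem of Li and Chen for set-valued inequality-equality systems is false as printed, and so are the multiplier theorems derived from it. Under their assumptions we give a short proof of the same alternative with one change: the linear multiplier of the equality constraint may be discontinuous. It is continuous if the constraint spaces are finite dimensional, if the extended image has an interior point, or if the spaces are separable Banach spaces and the image is analytic. For fixed spaces and cones with nonempty interior, the objective cone being proper, the printed alternative holds for all data exactly when every linear functional on the equality-constraint space is continuous. Corrected multiplier theorems follow, under a constraint qualification matched to the class of multipliers.

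## 1. INTRODUCTION

Multiplier rules in vector optimization are usually deduced from a theorem of the alternative. Such a theorem needs some convexity of the image of the problem, and in infinite dimensions it also needs an interiority condition. Equality constraints make the second requirement delicate, since their ordering cone is $\{0\}$.

Many versions are available. Fan [2] introduced convexlike functions, and Jeyakumar [5] proved an alternative for subconvexlike ones. Frenk and Kassay [3] compared these and related classes. Tamminen [11] treated single-valued inequalities and equalities on an abstract set. For set-valued maps, Corley [1] obtained Lagrangian duality and Lin [8] a Farkas–Minkowski theorem. Li and Chen [7] admitted set-valued equality constraints. Their main result is an alternative theorem [7, Propositions 3 and 4], from which they derive multiplier rules [7, Theorems 1–3] and then saddle point and duality theorems. Later work includes weaker convexity assumptions in Yang, Yang, and Chen [12] and Zeng [13], an alternative in linear spaces without topology in Zhou and Peng [14], and a short treatment of inequality constraints in Schrage [10].

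However, the proof in [7] takes for granted that a certain convex set has an interior point. This does not follow from the hypotheses, and the theorem itself fails. For instance, on the finitely supported sequences with the supremum norm, the problem
$$\text{minimize } \sum_n x_n\quad\text{subject to}\quad -1\le 0,\quad x=0$$
satisfies the convexity, interior point, and Slater assumptions of [7]. It has no nonzero continuous multiplier. **The printed statement therefore cannot be proved in its full generality.** We know of no earlier record of this failure.

Our purpose is to give a short proof of the corrected statement. Section 3 proves the alternative under the assumptions of [7], with a possibly discontinuous equality multiplier. It then recovers continuity in three situations, which include all those in which the argument of [7] is valid. Section 4 deduces the multiplier rules. Section 5 shows that the correction is necessary in every space that carries a discontinuous linear functional.

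The proof uses the convex cone generated by the image and the ordering cones. This cone is convex by definition, and a nonzero functional that is nonnegative on it is already a multiplier. No convexity lemma and no passage to a limit is needed. The tools are classical: Krein's order-unit form of the Hahn–Banach theorem, the usual induction that merges two terms of a convexlike combination, and, for one continuity criterion, the category argument of Pettis [9]. Algebraic interior points are a standard substitute for topological ones [4], and discontinuous functionals are a standard source of counterexamples.

## 2. NOTATIONS AND PRELIMINARIES

Let $Y,Z,W$ be real topological vector spaces. We write $W^*$ for the continuous dual and $W'$ for the space of all linear functionals. Let $C\subset Y$ and $D\subset Z$ be convex cones containing $0$, with $\operatorname{int}C\ne\emptyset$. They need not be closed or pointed. Their dual cones are $C^+\subset Y^*$ and $D^+\subset Z^*$.

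We use the following elementary facts, which also apply to $D$ when $\operatorname{int}D\neq\emptyset$.

- If $c\in\operatorname{int}C$ and $y\in Y$, then $y+mc\in\operatorname{int}C$ for all large $m$. Also $\operatorname{int}C+C\subset\operatorname{int}C$.
- A nonzero element of $C^+$ is strictly positive on $\operatorname{int}C$.
- A linear functional that is bounded below on a nonempty open set is continuous.

Let $F,G,H$ be maps from a nonempty set $X$ to the nonempty subsets of $Y,Z,W$, respectively, and write $H(X)=\bigcup_{x\in X}H(x)$. Put
$$E=Y\times Z\times W,\qquad K=\bigcup_{x\in X}F(x)\times G(x)\times H(x),\qquad P=C\times D\times\{0\}.$$
We call $K$ the image, and we regard $Y$ and $Z$ as subspaces of $E$.

The optimization problem is
$$C\text{-min }F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset,\quad 0\in H(x),\quad x\in X. \tag{VP}$$
Its feasible set is denoted by $S$. For $A\subset Y$, let
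$$\operatorname{WMin}[A,C]=\{y\in A: A\cap(y-\operatorname{int}C)=\emptyset\}.$$

**DEFINITION 1.** A *feasible triple* is a triple $(\bar x,\bar y,\bar z)$ with $\bar x\in S$, $\bar y\in F(\bar x)$, and $\bar z\in G(\bar x)\cap(-D)$. It is a *weak minimizer* if $\bar y\in\operatorname{WMin}[F(S),C]$.

*Remark 1.* Two sets $X\subset X_0$ appear in [7]. In the alternative theorem nothing is lost by taking both to be the common domain of $F,G,H$: other points play no role, and enlarging $X$ only weakens (A2) below. In the multiplier theorems we identify the two sets, as the proofs in [7] do.

The separation tool is the following classical fact (cf. [4, Section 4B]). We include its derivation from the Hahn–Banach theorem, in the form that every real-valued sublinear function dominates a linear one. An *order unit* of a convex cone $Q\subset E$ is an element $e\in Q$ such that, for each $a\in E$, we have $a+me\in Q$ for all large $m$.

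**PROPOSITION 1.** *If a convex cone $Q\ne E$ has an order unit $e$, then some nonzero linear functional on $E$ is nonnegative on $Q$.*

*Proof.* We have $-e\notin Q$, since otherwise every $a=(a+me)+m(-e)$ would lie in $Q$. Put $p(a)=\inf\{t\in\mathbb R: te-a\in Q\}$. This set of $t$ is nonempty. It is bounded below, because $te-a\in Q$ and $a+me\in Q$ give $(t+m)e\in Q$, whence $t\ge -m$. Thus $p$ is real-valued and sublinear. A linear $\ell\le p$ satisfies $\ell(-q)\le 0$ for $q\in Q$, and $\ell(-e)\le-1$. ∎

## 3. ASSUMPTIONS AND AN ALTERNATIVE THEOREM

The assumptions are those of [7], except that (A3) no longer restricts $Y$.

**(A1)** *Convexity.* There is $\theta\in\operatorname{int}C$ such that
$$\varepsilon\theta+\lambda k_1+(1-\lambda)k_2\in K+P\qquad\text{for all }k_1,k_2\in K,\ \lambda\in(0,1),\ \varepsilon>0.$$

**(A2)** *Interior points.* $\operatorname{int}D\ne\emptyset$ and $\operatorname{int}H(X)\ne\emptyset$.

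**(A3)** *Finite dimension.* $Z$ and $W$ are finite dimensional, with their usual topologies.

The three coordinates of (A1) are conditions (1)–(3) of [7]. We compare the following systems.

**System 1.** There is $(y,z,w)\in K$ with $y\in-\operatorname{int}C$, $z\in-D$, and $w=0$.

**System 2.** There is a nonzero $(\phi,\psi,\xi)\in C^+\times D^+\times W^*$ with
$$\phi(y)+\psi(z)+\xi(w)\ge0\qquad\text{for all }(y,z,w)\in K. \tag{1}$$

**System 2′.** The same as System 2, with $W'$ in place of $W^*$.

Propositions 3 and 4 of [7] assert the next theorem with System 2 in place of System 2′. Under (A3) the two systems coincide.

**THEOREM 1** (Alternative Theorem). *Suppose that* (A1) *holds, together with* (A2) *or* (A3).

(i) *If System 1 is unsolvable, then System 2′ is solvable.*

(ii) *If System 2′ has a solution with $\phi\ne0$, then System 1 is unsolvable.*

*Proof.* (i) Let $Q$ be the convex cone generated by $K\cup P$. It suffices to find a nonzero linear functional $(\phi,\psi,\xi)$ that is nonnegative on $Q$. Indeed, it then satisfies (1), with $\phi\ge0$ on $C$ and $\psi\ge0$ on $D$. Moreover, $\phi$ is continuous because $\operatorname{int}C\ne\emptyset$, and $\psi$ is continuous because $\operatorname{int}D\neq\emptyset$ or $\dim Z<\infty$. We check the two hypotheses of Proposition 1.

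*The cone $Q$ is not $E$.* Otherwise $-\theta-k\in Q$ for any $k\in K$, so there is a relation
$$s\theta+r_1k_1+\dots+r_nk_n\in-P,\qquad n\ge1,\quad s,r_i>0,\quad k_i\in K. \tag{2}$$
Choose one with $n$ least. If $n\ge2$, put $r=r_1+r_2$. Then (A1), with $\lambda=r_1/r$ and $\varepsilon=s/(2r)$, gives $k'\in K$ such that
$$\tfrac s2\theta+r_1k_1+r_2k_2\in rk'+P.$$
Substituting this into (2) gives a shorter relation, with $s/2$ in place of $s$. Hence $n=1$. But then $k_1\in-(s/r_1)\theta-P$ solves System 1, a contradiction.

*An order unit under* (A2). Take $d\in\operatorname{int}D$ and $k_0\in K$ whose last coordinate $w_0$ lies in $\operatorname{int}H(X)$. Put $e=k_0+\theta+d$. Given $a=(y,z,w)$, choose $t>0$ and $k\in K$ with last coordinate $w_0+w/t$. Then $b=a+tk_0-tk$ has last coordinate $0$, so $b+m(\theta+d)\in P$ for large $m$. For large $m\ge t$, therefore,
$$a+me=[\,b+m(\theta+d)\,]+tk+(m-t)k_0\in Q.$$

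*An order unit under* (A3). If $Q$ does not span $E$, a nonzero functional vanishing on $Q$ finishes the proof. Otherwise $E$ is spanned by $Y$ and finitely many $b_i\in Q$. Put $e=\theta+\sum b_i$. For $a=y+\sum\alpha_ib_i$ and large $m$,
$$a+me=(y+m\theta)+\sum(\alpha_i+m)b_i\in Q.$$

(ii) A solution of System 1 would have $\phi(y)<0$, $\psi(z)\le0$, and $\xi(w)=0$, contrary to (1). ∎

*Remark 2.* The proof in [7] works with the extended image
$$V=K+(\operatorname{int}C\times D\times\{0\}).$$
It shows that $V$ is convex, asserts that $\operatorname{int}V\ne\emptyset$, and separates $V$ from $0$. It then extracts the sign conditions and (1) by three limit passages and the identity $C=\operatorname{cl}\operatorname{int}C$. Above, the shortening of (2) replaces the convexity proposition, and the inclusion $K\cup P\subset Q$ replaces the limits. The order unit takes the place of the incorrect assertion about $\operatorname{int}V$.

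The continuity of $\xi$ is a separate question, which does not involve convexity.

**PROPOSITION 2.** *Every solution of System 2′ solves System 2 if one of the following conditions holds:*

**(B1)** *$W^*=W'$, as is the case under* (A3)*;*

**(B2)** *$\operatorname{int}V\ne\emptyset$;*

**(B3)** (A2) *holds, $Y,Z,W$ are separable Banach spaces, and $K$ is an analytic subset of $E$.*

*Proof.* Case (B1) is immediate. In case (B2), the functional $(\phi,\psi,\xi)$ is nonnegative on the nonempty open set $\operatorname{int}V$, so it is continuous.

In case (B3), fix $c\in\operatorname{int}C$ and $d\in\operatorname{int}D$, and put
$$A_n=\{w:\ (y,z,w)\in K\text{ for some }y\in nc-\operatorname{int}C,\ z\in nd-\operatorname{int}D\}.$$
By (1), $\xi\ge-n(\phi(c)+\psi(d))$ on $A_n$. Each $A_n$ is analytic, and analytic subsets of Polish spaces have the Baire property [6, Theorem 21.6]. The union of the $A_n$ is $H(X)$, which has an interior point. Hence some $A_n$ is comeager in a nonempty open set $U$.

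For $u\in U+U$, both $A_n$ and $u-A_n$ are comeager in the nonempty open set $U\cap(u-U)$, so they meet. Thus $U+U\subset A_n+A_n$. It follows that $\xi$ is bounded below on $U+U$, and so is continuous. ∎

*Remark 3.* Theorem 1 with (B1) and (B2) yields the printed conclusion in every case where the argument of [7] applies, namely (A3) and $\operatorname{int}V\neq\emptyset$. The analyticity in (B3) holds whenever $X$ is Polish and $F,G,H$ have Borel graphs.

## 4. LAGRANGE MULTIPLIERS

Let $\Xi$ be either $W'$ or $W^*$. The choice $\Xi=W^*$ is allowed only when one of (B1)–(B3) holds. The constraint qualification is the following.

**(CQ)** For each nonzero $(\psi,\xi)\in D^+\times\Xi$ there is $(y,z,w)\in K$ with $\psi(z)+\xi(w)<0$.

For $\Xi=W^*$ this is (CQ1) of [7]. For either choice it follows from the Slater condition (CQ3) of [7], which asks that $0\in\operatorname{int}H(X)$ and that $K$ contain a point $(y,z,0)$ with $z\in-\operatorname{int}D$. Indeed, if $\psi\ne0$ we use that point, and if $\psi=0$ we use that $H(X)$ is absorbing.

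Let $\mathcal L_+(Z,Y)$ be the set of continuous linear $T:Z\to Y$ with $T(D)\subset C$. For such $T$ and linear $M:W\to Y$, put
$$L(T,M)=\{y+Tz+Mw:(y,z,w)\in K\}.$$

**THEOREM 2** (Multiplier Theorem). *Suppose that* (A1) *holds, together with* (A2) *or* (A3)*, and choose $\Xi$ as above. For a feasible triple $(\bar x,\bar y,\bar z)$, consider the following statements.*

(a) *The triple is a weak minimizer of* (VP).

(b) *There is a nonzero $(\phi,\psi,\xi)\in C^+\times D^+\times\Xi$ with*
$$\phi(\bar y)=\min_{(y,z,w)\in K}\big(\phi(y)+\psi(z)+\xi(w)\big),\qquad\psi(\bar z)=0. \tag{3}$$

(c) *There are $T\in\mathcal L_+(Z,Y)$ and a linear $M:W\to Y$, continuous if $\Xi=W^*$, with*
$$\bar y\in\operatorname{WMin}[L(T,M),C],\qquad T\bar z=0.$$

*Then* (a) ⇒ (b) *and* (c) ⇒ (a). *Under* (CQ), *every multiplier in* (b) *has $\phi\ne0$, and the three statements are equivalent.*

*Proof.* (a) ⇒ (b). Replacing $F$ by $F-\bar y$ translates $K$, preserves all the assumptions, and makes System 1 unsolvable. Theorem 1 and Proposition 2 give a nonzero $(\phi,\psi,\xi)\in C^+\times D^+\times\Xi$ with $\phi(y)+\psi(z)+\xi(w)\ge\phi(\bar y)$ on $K$. At $(\bar y,\bar z,0)$ this reads $\psi(\bar z)\ge0$. Since $\bar z\in-D$, equality holds, and (3) follows.

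(b) ⇒ (c), under (CQ). If $\phi=0$, then (3) contradicts (CQ). So we may scale the multiplier to have $\phi(\theta)=1$. Put $Tz=\psi(z)\theta$ and $Mw=\xi(w)\theta$. Then $T\in\mathcal L_+(Z,Y)$, $T\bar z=0$, and $\bar y\in L(T,M)$. By (3), $\phi\ge\phi(\bar y)$ on $L(T,M)$, so this set misses $\bar y-\operatorname{int}C$.

(c) ⇒ (a). Suppose that $x\in S$ and $y\in F(x)\cap(\bar y-\operatorname{int}C)$. Choose $z\in G(x)\cap(-D)$. Then $y+Tz$ lies in $L(T,M)$ and in $\bar y-\operatorname{int}C$, contrary to (c). ∎

With $\Xi=W^*$, these are the conclusions of [7, Theorems 1–3].

## 5. FAILURE OF THE PRINTED STATEMENTS

We finally show that the continuity of $\xi$ cannot be asserted in general. The condition $C\ne Y$ below is automatic for the pointed cones of [7] when $Y\neq\{0\}$.

**THEOREM 3.** *Let $C\ne Y$, $\theta\in\operatorname{int}C$, and $d\in\operatorname{int}D$, and let $f\in W'$ be discontinuous. Put*
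$$X=W,\qquad F(x)=\{f(x)\theta\},\qquad G(x)=\{-d\},\qquad H(x)=\{x\}.$$
*Then* (A1), (A2), *and the Slater condition hold, and $(0,0,-d)$ is a weak minimizer of* (VP). *Nevertheless:*

(i) *neither System 1 nor System 2 is solvable;*

(ii) *$\operatorname{WMin}[L(T,M),C]=\emptyset$ for every $T\in\mathcal L_+(Z,Y)$ and every continuous linear $M:W\to Y$.*

*Proof.* The set $K$ is affine, $H(X)=W$, and $(0,-d,0)\in K$. This gives the three assumptions. The only feasible point is $0$, and $0\notin\operatorname{int}C$ because $C\ne Y$. Hence $(0,0,-d)$ is a weak minimizer and System 1 is unsolvable.

(i) A solution of System 2 would satisfy
$$\phi(\theta)f(x)+\xi(x)\ge\psi(d)\qquad\text{for all }x\in W.$$
A linear functional that is bounded below vanishes, so $\phi(\theta)f+\xi=0$ and $\psi(d)\le0$. Since $\xi$ is continuous and $f$ is not, $\phi(\theta)=0$ and $\xi=0$. As $\theta$ and $d$ are interior points, $\phi=0$ and $\psi=0$ as well. This is a contradiction.

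(ii) The set $\{u:Mu\in\theta-\operatorname{int}C\}$ is open and contains $0$, so $f$ is unbounded below on it. Choose $u$ in this set with $f(u)\le-1$. Then $f(u)\theta+Mu\in-\operatorname{int}C$. Adding this vector to any point $f(x)\theta-Td+Mx$ of $L(T,M)$ gives another point of $L(T,M)$. Hence no point is weakly minimal. ∎

Part (i) contradicts [7, Proposition 3(i), Theorems 1 and 2]. Part (ii) contradicts [7, Theorems 3 and 7] and the converse half of [7, Theorem 4]. The example in the Introduction is the case $Y=Z=\mathbb R$, $C=D=[0,\infty)$, $f(x)=\sum x_n$. Completeness of $W$ does not help: by the axiom of choice, every infinite dimensional normed space carries a discontinuous linear functional.

**COROLLARY 1.** *Fix $Y,Z,W,C,D$ with $C\ne Y$ and with both cones having nonempty interior. The following are equivalent.*

(i) *For all $X,F,G,H$ satisfying* (A1) *and* (A2)*, System 2 is solvable whenever System 1 is not.*

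(ii) *Every linear functional on $W$ is continuous.*

*Proof.* Theorem 3 gives (i) ⇒ (ii), and Theorem 1 gives (ii) ⇒ (i). ∎

*Remark 4.* When discontinuous multipliers are admitted in Theorem 2, (CQ) must be tested against them too. Let $f\in W'$ be discontinuous, and take $X=W\times\mathbb R$, $Y=Z=\mathbb R$, $C=D=[0,\infty)$, and
$$F(w,s)=\{s\},\qquad G(w,s)=\{f(w)+s^2\},\qquad H(w,s)=\{w\}.$$
Then (A1) and (A2) hold. So does (CQ1) of [7], because $\psi f+\xi\ne0$ for every nonzero $(\psi,\xi)\in[0,\infty)\times W^*$. The only feasible point is $(0,0)$. At $w=0$, condition (3) requires $\phi s+\psi s^2\ge0$ for all $s$. This forces $\phi=0$, whether or not $\xi$ is continuous.
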